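\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oct}{\mathcal{O}}
\newcommand{\Dy}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{On Partitioning the Faces of an Arrangement of\\ Axis-Parallel Cubes in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many axis-parallel boxes are needed to partition a face of an arrangement of $n$ axis-parallel cubes in general position in $\R^3$, or the complement of their union. Let $\kappa$ be the number of vertices of the region, and let $\Delta$ be the ratio between the largest and the smallest side length. We prove that $O(\kappa(1+\log\min\{\Delta,n\}))$ boxes suffice. We also show that this is tight for every $\Delta$ when $\kappa=\Theta(n)$, even if there are only two sizes of cubes and the boxes may overlap. In particular, the complement of the union of $n$ unit cubes has a partition into $O(n)$ boxes, and for arbitrary cubes the worst-case bound in terms of $\kappa$ is $\Theta(\kappa\log\kappa)$. The previous upper bounds were $O(n\log n)$ and $O(\kappa\log^4 n)$, respectively. As an application, we obtain linear-size shallow cuttings for unit cubes whose cells are disjoint boxes.
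\end{abstract}

\section{Introduction}

The \emph{decomposition problem} for a set of shapes asks to split the complement of their union, or some other face of their arrangement, into a small number of simple cells. Such decompositions underlie most uses of random sampling in geometry \cite{CS89}, including shallow cuttings \cite{Mat92} and approximation algorithms for geometric set cover \cite{CV07}. In the plane, the vertical decomposition of a face has size proportional to the number of its vertices. In three dimensions this fails. Already the complement of $n$ disjoint axis-parallel rods may require $\Omega(n^{3/2})$ boxes \cite{PY92}.

Axis-parallel cubes are perhaps the simplest shapes in $\R^3$ for which one can hope to do better. The union of $n$ unit cubes has $O(n)$ vertices \cite{BSTY98}. In their work on set multi-cover, Chekuri, Clarkson and Har-Peled \cite[Section~5.2]{CCH09} pointed out that no linear bound was known for decomposing the exterior of this union. Following Clarkson and Varadarajan \cite{CV07}, they avoided the issue by splitting the covering instance into special ones. For these they proved that if the cubes \emph{have the same size} and \emph{share a point}, then every face of the arrangement can be partitioned into a number of boxes proportional to its number of vertices \cite[Lemma~5.3]{CCH09}.

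The best bounds we know of without these hypotheses are due to Agarwal, Sharir and Steiger \cite{ASS24}, and concern the complement of the union. If the union has $\kappa$ vertices, they construct a partition into $O(\kappa\log^4 n)$ boxes, and more precisely into $O(n'\log^4 n+\kappa\log^2 n)$ boxes when $n'$ cubes appear on its boundary. For congruent cubes they obtain $O(n\log n)$, and for arbitrary axis-parallel boxes $O(n^{3/2}+\kappa)$. Their partitions come with fast algorithms.

We ask what each of the two hypotheses in the lemma of \cite{CCH09} is worth. Can every face be partitioned in proportion to its complexity without them, and if not, how does the cost grow as the sizes of the cubes spread apart? We are not aware of earlier work on the dependence on the sizes, or of any lower bound for cubes that is superlinear in $\kappa$.

\paragraph{Our results.}
The common point is not needed, and unequal sizes cost a logarithm of their ratio. In the bounds below, there are $n$ axis-parallel cubes in general position in $\R^3$, the ratio between their largest and smallest side is $\Delta$, and all boxes are axis-parallel. Unbounded faces are clipped to a bounding box.
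\begin{itemize}
\item Any face of the arrangement, or the entire complement of the union, can be partitioned into $O(\kappa(1+\log\min\{\Delta,n,\kappa\}))$ boxes, where $\kappa$ is its number of vertices (Theorem~\ref{thm:main}). For unit cubes this is $O(\kappa)$, which is $O(n)$ for the complement of the union.

\item For all $\Delta\ge 8$ and $n\ge 4$, there are at most $n$ cubes of sides $1$ and $\Delta$ whose exterior has $\Theta(n)$ vertices, and cannot even be covered by fewer than $\Omega(n\log\min\{\Delta,n\})$ boxes contained in it (Theorem~\ref{thm:lower}).

\item For unit cubes and $1\le k\le n$, the points of depth at most $k$ can be covered by $O(n/k)$ interior-disjoint boxes, each meeting $O(k)$ cubes in its interior (Theorem~\ref{thm:cutting}).
\end{itemize}

Shallow cuttings are usually derived from decompositions. Our upper bound goes the other way. It uses shallow cuttings for octants of a single orientation to find two obstacles that can be merged at constant cost. The linear bound is similar in spirit to the theorem of Chazelle and Shouraboura \cite{CS95} that the region between two convex polytopes has a linear-size tetrahedralization. To handle unequal sizes we use a balanced box decomposition in the style of Arya et al.\ \cite{AMNSW98}, a tool also used in \cite{ASS24}. The lower bound borrows the bit-reversal sequence from Wilber's bound for binary search trees \cite{Wil89}; see also \cite{DHIKP09}. We are concerned with the size of the partition, and make no claim to match the running times of \cite{ASS24}.

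\section{Preliminaries}

\subsection{Problem statement and notation}

All cubes and boxes are axis-parallel, cubes are closed, and logarithms are base two. A \emph{partition} of an open set $F$ is a finite family of closed boxes with disjoint interiors whose union is $\cl F$. We write $X\doteq Y$ if $X$ and $Y$ agree outside finitely many planes. To partition $F$, it is enough to find disjoint open boxes whose union is $\doteq F$.

\begin{defn}
Let $S$ be a set of $n$ cubes, and let $B$ be a bounded open box. They are in \emph{general position} if no two of their facets are coplanar. A \emph{free region} is a nonempty union of connected components of $B\setminus\bigcup S$.
\end{defn}

The complement of the union, clipped to a bounding box, is a free region. So is every face of the arrangement. Indeed, for a face that lies inside some of the cubes, let $B$ be the interior of their intersection and let $S$ consist of the other cubes. In general position, every vertex of a free region has three incident edges and lies on at most three cubes.

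An \emph{octant} is a product of three closed halflines, and its \emph{apex} is its vertex. There are eight \emph{orientations}. An octant is \emph{negative} if all three halflines extend to $-\infty$, and \emph{positive} if they all extend to $+\infty$. We write $p<q$ if this holds in every coordinate. The \emph{join} of two octants of the same orientation is the smallest octant containing both.

\begin{observation}\label{obs:octant}
Let $P$ be a cube. A cube that meets $P$ and has a strictly larger side agrees with an octant in a neighborhood of $P$. So does any closed axis-parallel halfspace.
\end{observation}

Indeed, in each direction at most one of the bounding planes meets $P$.

\subsection{Tools}

We use two known results.

\begin{theorem}[\cite{BSTY98}]\label{thm:union}
The union of $m$ congruent cubes in general position in $\R^3$ has $O(m)$ vertices.
\end{theorem}

The second is the version for three-dimensional dominance of Matou\v{s}ek's shallow cutting lemma \cite{Mat92}.

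\begin{theorem}[\cite{Afs08,AT18}]\label{thm:shallow}
There is an integer constant $a$ with the following property. Let $A$ be a set of $N$ points in $\R^3$, no two of which agree in any coordinate, and let $k\ge1$. Then there is a family of at most $a(N/k+1)$ open negative octants, each containing at most $ak$ points of $A$, such that every open negative octant containing at most $k$ points of $A$ lies in a member of the family.
\end{theorem}

The apexes in Theorem~\ref{thm:shallow} may have infinite coordinates, which makes no difference inside a bounded box. We also need an elementary fact about grids.

\begin{lemma}\label{lem:grid}
Suppose that finitely many cells of a uniform grid have positive weight, that the total weight is $N$, and that $k>0$. Then $\R^3$ can be split into $O(N/k+1)$ possibly unbounded grid-aligned boxes, each of which is a single cell or has weight at most $k$.
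\end{lemma}

\begin{proof}
A sequence of total weight $N'$ can be cut greedily into runs, each being a single item or of weight at most $k$, so that any two consecutive runs weigh more than $k$ together. There are $O(N'/k+1)$ runs. Apply this to the sequence of horizontal slabs of the grid, then to the rows of each slab of weight more than $k$, and then to the cells of each row of weight more than $k$. Each stage creates $O(N/k+1)$ runs.
\end{proof}

\section{Partitioning the complement of octants}\label{sec:octants}

This section establishes the following bound, together with the merging lemma on which the rest of the upper bound rests.

\begin{theorem}\label{thm:octants}
Let $P$ be a cube and let $\Oct$ be a family of $m$ octants of arbitrary orientations, not necessarily in general position. Then $\intr P\setminus\bigcup\Oct$ has a partition into $O(m+1)$ boxes.
\end{theorem}

\paragraph{Geometric intuition.}
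The free space has $O(m)$ vertices, and no octant has one of them in its interior. At least $m/8$ octants have the same orientation. A shallow cutting of the \emph{vertex set}, with a large constant parameter, encloses these octants in fewer than $m/8$ larger ones, each containing $O(1)$ vertices. So two of our octants have a join that contains only $O(1)$ vertices. The part of the free space inside an octant is determined by the vertices inside that octant. We can therefore replace the two octants by their join, and fill the lost free space with $O(1)$ boxes. What remains is an instance with $m-1$ octants.

\subsection{Corners}

Taking joins destroys general position, so we use an algebraic substitute for vertices. Representing orthogonal polyhedra by their vertices is standard; see for example \cite{BMP99}. Let $G=\intr P\setminus\bigcup\Oct$. For $v\in\R^3$ and sufficiently small $\eps>0$, put
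\[
\mu_G(v)=\sum_{s\in\{-1,1\}^3}s_1s_2s_3\,\one_G(v+\eps s).
\]
A \emph{corner} of $G$ is a point with $\mu_G(v)\ne0$. Corners are vertices of the grid formed by the facet planes of $P$ and of the octants, and no corner is interior to an octant of $\Oct$. Reflecting a coordinate only changes the sign of $\mu_G$, so the notion is the same for all orientations.

Consider a box whose vertices avoid the grid planes. The sum of $\mu_G$ over the box telescopes to the alternating sum of $\one_G$ over its eight vertices. Since $G$ is bounded, it follows that every $p$ off the grid planes satisfies
\begin{equation}\label{eq:corners}
\one_G(p)=\sum_{v<p}\mu_G(v).
\end{equation}

\begin{lemma}\label{lem:corners}
The set $G$ has at most $b(m+1)$ corners, where $b$ is an integer constant.
\end{lemma}

\begin{proof}
Add to $\Oct$ the six closed halfspaces whose union is the complement of $\intr P$. Replace these $m+6$ sets by very large congruent cubes that agree with them near $P$. Fix a small $\eps$, less than half the distance between any two distinct parallel grid planes. Translate the cubes into general position by amounts much smaller than $\eps$, and let $G'$ be the resulting perturbation of $G$.

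Let $v$ be a corner of $G$. The sets $G$ and $G'$ agree at the eight points $v+\eps s$, so the sum of $\mu_{G'}$ over $v+[-\eps,\eps]^3$ is $\mu_G(v)\neq0$. Hence this box contains a corner of $G'$. These boxes are disjoint for distinct $v$. Every corner of $G'$ is a vertex of the union of the cubes, because near any other point $G'$ is invariant along some axis. The claim follows from Theorem~\ref{thm:union}.
\end{proof}

\subsection{Merging two octants}

The next lemma also lets us name a set $W$ of points that the join must avoid. This is needed for cubes of unequal sizes.

\begin{lemma}[Merging lemma]\label{lem:merge}
There is a constant $C$ with the following property. Let $P$, $\Oct$ and $G$ be as above, and let $W$ be a finite set of points, none of them interior to an octant of $\Oct$. If $m>C(|W|+1)$, then $\Oct$ has two members of the same orientation whose join $J$ satisfies the following.
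\begin{enumerate}
\item[(i)] No point of $W$ lies in $\intr J$.
\item[(ii)] There are $O(1)$ disjoint open boxes in $G\cap\intr J$ whose union is $\doteq G\cap J$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, assume that at least $m/8$ of the octants are negative. Put $k=32ab$ and $C=16a(a+1)$. Let $A$ be the multiset that contains every corner of $G$ once and every point of $W$ a further $ak+1$ times. No point of $A$ is interior to an octant of $\Oct$.

Increase the coordinates of the points of $A$ slightly, so that they become distinct. No point enters the interior of a negative octant. Since there are finitely many joins of two negative octants of $\Oct$, we may also assume that no point leaves the interior of such a join. Apply Theorem~\ref{thm:shallow} to the perturbed points. By Lemma~\ref{lem:corners}, the resulting family has size at most
\[
\frac{ab(m+1)}{k}+a(a+1)|W|+a\le\frac m{16}+\frac{C(|W|+1)}{16}<\frac m8.
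\]
The interior of every negative octant of $\Oct$ lies in a member of this family, so two of them lie in the same member. So does the interior of their join $J$. Hence $\intr J$ contains at most $ak$ points of $A$, counted with multiplicity. This proves (i).

Cut $\intr J$ along the axis-parallel planes through the at most $ak$ corners in it. This gives at most $(ak+1)^3$ open boxes. If $p\in\intr J$ and $v<p$, then $v\in\intr J$. So by Eq.~\eqref{eq:corners}, the function $\one_G$ is constant in each of these boxes, off the grid planes. An open box on which the constant is $1$ lies in $\intr P$ and meets no octant of $\Oct$, so it lies in $G$. These boxes satisfy (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:octants}]
While there are more than $C$ octants, apply Lemma~\ref{lem:merge} with $W=\emptyset$, output the boxes of (ii), and replace the two octants by their join. This takes fewer than $m$ steps if $m>C$, and none otherwise. The facet planes of the remaining octants cut what is left into $O(1)$ boxes.
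\end{proof}

\section{Cubes of arbitrary sizes}\label{sec:cubes}

We now prove the main upper bound.

\begin{theorem}\label{thm:main}
Let $F$ be a free region defined by $n\ge1$ cubes and a box $B$ in general position. Suppose that $F$ has $\kappa$ vertices, and that the ratio between any two side lengths of the cubes is at most $\Delta$. Then $F$ has a partition into
\[
O\bigl(\kappa\,(1+\log\min\{\Delta,n,\kappa\})\bigr)
\]
boxes.
\end{theorem}

We subdivide space recursively. Inside a cell, the large cubes look like octants. Before splitting the cell we merge these octants, without touching the visible parts of the small cubes, until their number is proportional to the complexity of those parts. The small cubes then pay for the split.

For a cube $c$, let $\kappa_c$ be the number of vertices of $F$ on $c$, so that $\sum_c\kappa_c\le3\kappa$. The set $\partial F\cap c$ is a union of closed rectilinear polygons, possibly with holes, that have $O(\kappa_c)$ edges in total. In particular, it is empty if $\kappa_c=0$. We discard all such cubes. If none remain, then $F=B$ and we are done. So from now on $\kappa_c\ge1$ for all $c$, and $n\le3\kappa$. It is still true that $\partial F\subseteq\partial B\cup\bigcup S$.

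\subsection{Guarding a cube}

\begin{lemma}\label{lem:guards}
For $c\in S$ and any cube $P$, there is a set $W_c(P)\subseteq\partial F\cap c\cap P$ of $O(\kappa_c)$ points, such that every open octant that meets $\partial F\cap c\cap P$ contains a point of $W_c(P)$.
\end{lemma}

\begin{proof}
For each polygon $\varphi$ of $\partial F\cap c$, take the following points, provided that they lie in $\varphi\cap P$:
\begin{itemize}
\item the vertices of $\varphi$;
\item the intersections of each edge of $\varphi$ with the facet planes of $P$ perpendicular to it;
\item the intersections of the plane of $\varphi$ with the edges of $P$ perpendicular to it.
\end{itemize}
These are $O(\kappa_c)$ points in total.

Suppose that an open octant, say a negative one, contains $p\in\varphi\cap P$. Among the points of $\varphi\cap P$ that are coordinatewise at most $p$, let $q$ minimize the sum of the coordinates. Then $q$ lies in the octant, and it cannot move within $\varphi\cap P$ in either of the two negative axis directions parallel to $\varphi$. If $q$ is not a vertex of $\varphi$, then at most one of these directions is blocked by an edge of $\varphi$, and any other is blocked by a facet of $P$. So $q$ is one of the chosen points.
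\end{proof}

\subsection{Subdividing space}

A \emph{dyadic cube} is a closed cell of the grid of side $2^i$ through the origin, for some integer $i$. Two dyadic cubes are either nested or interior-disjoint. For $c\in S$, let $s_c$ be the largest power of two strictly smaller than the side of $c$. The \emph{tiles} of $c$ are the dyadic cubes of side $s_c$ that meet $c$. There are at most $64$ of them.

A \emph{cell} is a set $\sigma=\intr P\setminus Q$. Here the \emph{outer cube} $P$ is dyadic, and the \emph{hole} $Q$ is either empty or a dyadic cube strictly contained in $P$. Let $T(\sigma)$ be the set of tiles $\gamma$ with $\gamma\subsetneq P$ and $\gamma\not\subseteq Q$. A cube of $S$ is \emph{active} in $\sigma$ if one of its tiles belongs to $T(\sigma)$.

\begin{observation}\label{obs:inactive}
If $c$ meets $\sigma=\intr P\setminus Q$ and is not active in it, then $c$ agrees with an octant in a neighborhood of $P$.
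\end{observation}

Indeed, a point of $c\cap\sigma$ lies in a tile $\gamma$ of $c$. This tile is nested with $P$ and is not contained in $Q$. Since $\gamma\notin T(\sigma)$, we have $P\subseteq\gamma$, and Observation~\ref{obs:octant} applies.

The \emph{roots} are the dyadic cubes of side $\max_c s_c$ that meet some cube of $S$, viewed as cells without holes. Every cube of $S$ meets at most $64$ roots. The next lemma is a variant of the construction in \cite{AMNSW98}.

\begin{lemma}\label{lem:tree}
Every root can be split recursively into cells so that the following hold.
\begin{enumerate}
\item[(i)] A cell $\sigma$ is split exactly when $T(\sigma)\neq\emptyset$. It then has at most $17$ children. They are disjoint subsets of $\sigma$ whose union is $\doteq\sigma$, and their outer cubes lie in that of $\sigma$.
\item[(ii)] The sets $T(\sigma')$ of the children $\sigma'$ are disjoint subsets of $T(\sigma)$.
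\item[(iii)] The height of the tree is $O(1+\log\min\{\Delta,n\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
To split $\sigma=\intr P\setminus Q$, we choose a family $\Dy$ of dyadic cubes in $P$ that includes $P$ and, if it is nonempty, $Q$. For each $X\in\Dy$ not contained in $Q$, we remove from $\intr X$ all members of $\Dy$ strictly contained in $X$. The nonempty sets obtained in this way are the children. Both choices of $\Dy$ below give each child at most one maximal removed cube, which is its hole.

Property (ii) then follows. Let $\gamma\in T(\sigma')$, where $\sigma'=\intr X\setminus Y$. Every member of $\Dy$ strictly contained in $X$ lies in $Y$, so $X$ is the smallest member of $\Dy$ containing $\gamma$. Thus $\gamma$ determines $\sigma'$. Also $\gamma\not\subseteq Q$, since otherwise $X\subseteq Q$.

If $\Delta\le n$, let $\Dy$ consist of $P$ and its eight half-size subcubes. No holes are ever created. The sides of the tiles differ by a factor of at most $2\Delta$, so the height is at most $\log(2\Delta)$.

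If $\Delta>n$, let $t=|T(\sigma)|$. Let $R\subseteq P$ be a smallest dyadic cube that strictly contains more than $t/2$ tiles of $T(\sigma)$. Note that $R\not\subseteq Q$. Let $R^+$ be the smallest dyadic cube containing $R\cup Q$. Let $\Dy$ consist of $P$, $Q$ (if nonempty), $R$, $R^+$, and the half-size subcubes of $R$ and of $R^+$. If $R^+\ne R$, then $R$ and $Q$ lie in different half-size subcubes of $R^+$. So every child has at most one hole, and there are at most $1+8+8$ children.

A child whose outer cube is a half-size subcube of $R$ has at most $t/2$ tiles, by the choice of $R$. No other child has a tile contained in $R$, so each of them has fewer than $t/2$ tiles. The height is therefore at most $1+\log(64n)$.
\end{proof}

\subsection{The algorithm}

Give weight $1$ to each root and apply Lemma~\ref{lem:grid} with $k=1/2$. This splits the part of $B$ outside the roots into $O(n)$ boxes. Their interiors avoid $\partial F$, so each lies in $F$ or is disjoint from it. We output those that lie in $F$.

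Next we traverse the trees of Lemma~\ref{lem:tree} from the top down. While processing a cell $\sigma=\intr P\setminus Q$, we maintain a family $\Oct$ of octants with three invariants.
\begin{enumerate}
\item[(I1)] Every point of $\partial F\cap\sigma$ lies in an octant of $\Oct$ or in a cube active in $\sigma$.
\item[(I2)] If $c$ is active in $\sigma$, then no point of $\partial F\cap c\cap P$ is interior to an octant of $\Oct$.
\item[(I3)] The part of $\sigma$ covered by the boxes output so far is $\doteq F\cap\sigma\cap\bigcup\Oct$.
\end{enumerate}

\paragraph{Entering a cell.}
At a root, $\Oct$ has one octant for each of the six closed halfspaces forming the complement of $B$, and one for each inactive cube that meets $\sigma$. Any other cell starts with a copy of the final family of its parent. It adds one octant for each cube that meets $\sigma$ and is active in the parent but not in $\sigma$.

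The new octants are given by Observations~\ref{obs:octant} and~\ref{obs:inactive}. Each agrees near $P$ with a set disjoint from $F$. So it misses $F\cap P$, and its interior misses $\partial F\cap P$. Moreover, a cube active in a child is active in the parent. Hence the invariants hold on entry.

\paragraph{Merging.}
Let $W$ be the union of the sets $W_c(P)$ over the cubes $c$ active in $\sigma$. As long as $|\Oct|>C(|W|+1)$, we apply Lemma~\ref{lem:merge}, as (I2) permits, and obtain a join $J$ and $O(1)$ open boxes. Since $\intr J$ avoids $W$, Lemma~\ref{lem:guards} shows that it avoids $\partial F\cap c\cap P$ for every active $c$.

Cut the boxes along the facet planes of $Q$, and discard the pieces inside $Q$. Each remaining open box lies in $\sigma\cap\intr J$ and avoids $\bigcup\Oct$. By (I1) it avoids $\partial F$, so it lies in $F$ or is disjoint from it. We output the boxes that lie in $F$, and replace the two octants by $J$. By (I3), the new boxes are disjoint from the earlier ones. All three invariants are preserved.

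\paragraph{Finishing a leaf.}
In a leaf no cube is active, so merging stops with at most $C$ octants. Their facet planes and those of $Q$ cut $\sigma\setminus\bigcup\Oct$ into $O(1)$ open boxes. These avoid $\partial F$ by (I1), and we output the ones that lie in $F$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The leaves partition the roots. So by (I3) and the last step, the output is a partition of $F$. It remains to bound its size.

Each merge outputs $O(1)$ boxes and decreases $|\Oct|$. Thus a cell entered with $m$ octants outputs $O(m+1)$ boxes. Summed over the roots, this is $O(n)$.

Let $w(\sigma)$ be the sum of $\kappa_c$ over the cubes active in $\sigma$. If $\sigma$ is split, then $w(\sigma)\ge1$, and its final family has at most $C(|W|+1)=O(w(\sigma))$ octants. A child adds at most $w(\sigma)$ more. So the at most $17$ children of $\sigma$ together output $O(w(\sigma))$ boxes.

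Let $H$ be the maximum height of the trees. By Lemma~\ref{lem:tree}(ii), a tile belongs to $T(\sigma)$ for at most one cell $\sigma$ at each depth. Hence a cube is active in at most $64H$ cells, and
\[
\sum_\sigma w(\sigma)\le64H\sum_c\kappa_c=O(\kappa H).
\]
Since $n\le3\kappa$, the theorem follows from Lemma~\ref{lem:tree}(iii).
\end{proof}

\section{A matching lower bound}

We show that the logarithm in Theorem~\ref{thm:main} is necessary. For $\Delta<8$ there is nothing to show, since every vertex of a free region is a vertex of some box in any partition of it.

\begin{theorem}\label{thm:lower}
For all $\Delta\ge8$ and $n\ge4$, there is a set of at most $n$ cubes in general position, each of side $1$ or $\Delta$, with the following property. The unbounded face $F$ of the arrangement, clipped to a bounding box, has $\Theta(n)$ vertices, and every family of boxes whose union is $\cl F$ has size $\Omega(n\log\min\{\Delta,n\})$.
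\end{theorem}

\paragraph{Geometric intuition.}
The large cubes form a staircase with $N$ steps that is extruded along the $z$-axis. Think of $z$ as time, and of a partition of the region under the staircase as a binary search tree on the steps. A small cube appears briefly and almost touches one step, which forces that step to the top of the tree. We visit the steps in an order that is expensive for every search tree. The proof itself uses no trees. It exhibits many free points, no two of which lie in a common free box.

\paragraph{The construction.}
Let $N=2^h$ be the largest power of two that is at most $\min\{\Delta/4,n/2\}$, so that $h\ge1$. We scale by $N$, so that the small cubes have side $N$ and the large ones have side $L=\Delta N\ge4N^2$. For $0\le t<N$, let $\pi(t)$ be the number obtained by reversing the $h$ bits of $t$. The cubes are
\begin{align*}
U_i&=[i-L,\,i]\times[i,\,i+L]\times[0,L], && 1\le i<N,\\
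u_t&=\bigl(\pi(t)+0.6,\ \pi(t)+0.4-N,\ (2t+0.5)N\bigr)+[0,N]^3, && 0\le t<N.
\end{align*}
The large cubes lie in the halfspace $x\le y$. The small cubes lie in the halfspace $x\ge y+0.2$, and have disjoint $z$-ranges.

For $j=1,\dots,h$, split $[0,N]$ into intervals of length $2^j$. For each such interval $I=[\alpha,\beta]$, and each odd multiple $\tau$ of $N/2^j$ in $(0,N)$, define the \emph{witness}
\[
p(I,\tau)=(\beta-0.1,\ \alpha+0.1,\ 2\tau N).
\]
Each $j$ gives $N/2^j$ intervals and $2^{j-1}$ values of $\tau$, so there are $hN/2$ witnesses. A witness has $x>y$, and its $z$-coordinate is outside the ranges of the small cubes. The ray from it in the positive $x$-direction therefore meets no cube, and it lies in the unbounded face.

\begin{claim}\label{clm:witness}
The bounding box of any two witnesses meets the interior of a cube.
\end{claim}

\begin{proof}
Let the witnesses be $p(I,\tau)$ and $p(I',\tau')$, with $I=[\alpha,\beta]$ and $I'=[\alpha',\beta']$. The two intervals are interior-disjoint or nested.

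In the first case, say $\beta\le\alpha'$. The bounding box contains $(\beta-0.1,\ \alpha'+0.1,\ 2\tau N)$, which is interior to $U_\beta$.

In the second case, say $I'\subseteq I$, where $I$ has length $2^j$. Both $\tau$ and $\tau'$ are multiples of $N/2^j$. They are distinct: this is clear if $I'=I$, and otherwise $\tau'$ is an even multiple while $\tau$ is an odd one. Hence the integers $t$ with $\min\{\tau,\tau'\}\le t<\max\{\tau,\tau'\}$ realize every pattern in their lowest $h-j$ bits. So $\pi(t)$ realizes every pattern in its highest $h-j$ bits, and one such $t$ has $[\pi(t),\pi(t)+1]\subseteq I$. The bounding box contains $(\beta-0.1,\ \alpha+0.1,\ (2t+1)N)$, which is interior to $u_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\lfloor n/(2N)\rfloor$ copies of the construction, translated by distinct multiples of $(-10L,10L,0)$. The copies are disjoint, and the rays above remain free. Consider witnesses $p$ and $p'$ from different copies, where $p'$ has the smaller $x$-coordinate. In the coordinates of the copy of $p$, their bounding box contains $(-1,N+1,p_z)$, which is interior to $U_1$. So Claim~\ref{clm:witness} holds for all pairs of witnesses.

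These properties survive sufficiently small translations of the cubes, which we use to achieve general position. The small cubes are disjoint from all other cubes and contribute $\Theta(n)$ vertices to $F$. The large cubes contribute $O(n)$ vertices by Theorem~\ref{thm:union}. A box in $\cl F$ contains at most one witness, and there are $\Omega(nh)=\Omega(n\log\min\{\Delta,n\})$ witnesses.
\end{proof}

\section{Generalizations and Applications}

\subsection{Fat boxes and shallow faces}

Theorem~\ref{thm:main} remains true for boxes whose aspect ratios are bounded by a constant, with $\Delta$ measured between their shortest sides. Define $s_c$ from the shortest side of $c$. Then every box has $O(1)$ tiles and meets $O(1)$ roots, and the rest of the proof is unchanged.

The theorem also applies to many faces at once, since a vertex of the arrangement lies on at most eight faces. The \emph{depth} of a point is the number of cubes containing it. For $n$ unit cubes in general position and $k\ge1$, Theorem~\ref{thm:union} and the Clarkson--Shor technique \cite{CS89} show that $O(nk^2)$ vertices are interior to at most $k$ cubes. So the faces of depth at most $k$ can be partitioned into $O(nk^2)$ boxes in total.

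\subsection{Shallow cuttings for unit cubes}

Our partition is not canonical, in that a box need not be determined locally by a few cubes. So the sampling argument used in \cite{CCH09} to build shallow cuttings does not apply to it. We obtain shallow cuttings from Theorem~\ref{thm:octants} directly.

\begin{theorem}\label{thm:cutting}
Let $S$ be a set of $n$ unit cubes in general position in $\R^3$, and let $1\le k\le n$. There are $O(n/k)$ interior-disjoint, possibly unbounded, boxes that cover all points of depth at most $k$, such that the interior of each box meets $O(k)$ cubes of $S$.
\end{theorem}

\begin{proof}
Take a grid of side $1/2$, and give each grid cell $P$ a weight $n_P$ equal to the number of cubes meeting it. The total weight is $O(n)$. Apply Lemma~\ref{lem:grid}, and keep the boxes of weight at most $k$. It remains to handle each cell $P$ with $n_P>k$ using $O(n_P/k)$ boxes.

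By Observation~\ref{obs:octant}, we may replace the cubes meeting $P$ by octants, and we can choose their apexes to have distinct coordinates. Let $A$ be the set of apexes of the negative octants. Apply Theorem~\ref{thm:shallow} to $A$ with all coordinates reversed, and let $Z$ be the union of the closures of the resulting $O(n_P/k)$ positive octants. If $p\in P$ has depth at most $k$, then at most $k$ points $v\in A$ satisfy $p<v$, and so $p\in Z$. Conversely, if $p\in Z$, then at most $ak$ points $v\in A$ satisfy $p<v$.

The set $\intr P\setminus Z$ is closed under decreasing coordinates within $\intr P$. The coordinatewise maximal points of its closure are corners of it, so there are $O(n_P/k)$ of them by Lemma~\ref{lem:corners}. Within $P$, the union of the negative octants with these apexes is $\doteq P\setminus Z$.

Repeat this for all eight orientations, obtaining sets $Z_1,\dots,Z_8$ and a family $\Oct$ of $O(n_P/k)$ octants with
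\[
\intr P\setminus\bigcup\Oct\ \doteq\ P\cap Z_1\cap\dots\cap Z_8.
\]
Theorem~\ref{thm:octants} partitions this set into $O(n_P/k)$ closed boxes. The points of depth at most $k$ form an open set, so these boxes cover all such points in $P$.

Finally, fix one of the boxes, and consider the cubes meeting its interior that were replaced by negative octants. A generic point $p$ of the box close to its lowest vertex satisfies $p<v$ for the apex $v$ of each of them. Since $p\in Z$, there are at most $ak$ such cubes. The other orientations are symmetric, so the interior of the box meets at most $8ak$ cubes.
\end{proof}

\section{Conclusions}

For axis-parallel cubes in general position in $\R^3$, we determined the worst-case number of boxes needed for a face in terms of its complexity $\kappa$ and the size ratio $\Delta$. It is $\Theta(\kappa(1+\log\min\{\Delta,\kappa\}))$. The main step was to apply a shallow cutting to the vertices of the free space, in order to find two obstacles that are cheap to merge.

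Our lower bound has $\kappa=\Theta(n)$. For the complement of the union, the logarithm disappears once $\kappa=\Omega(n^{3/2})$ \cite{ASS24}. We do not know the right bound in between. Do $O(\kappa+n\log n)$ boxes always suffice? It would also be interesting to compute partitions of the size given here in near-linear time, perhaps by performing many merges with a single shallow cutting.

\end{document}
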